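# A Short Regret Analysis for Bandit Task Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main theorem of Ito et al. (NeurIPS 2023) on bandit task assignment with unknown processing time. We obtain both their gap-dependent and gap-free regret bounds, for the same algorithm and with the same dependence on every parameter. The proof measures the progress of a task by its *busy time*, the number of rounds for which it has been running. Both bounds then follow from one pathwise inequality by Cauchy–Schwarz. No renewal estimate, hierarchy of events, or threshold on the gaps is needed.

## 1 Introduction

This paper revisits the *bandit task assignment* problem of Ito et al. [6]. A player manages $N$ tasks over $T$ rounds. Once started, a task runs for a random number of rounds between $C_{\rm l}$ and $C_{\rm u}$, and its reward is revealed when it ends. The set of running tasks must always belong to a given family, whose members have size at most $M$.

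The main theorem of [6] (Theorem 4.1 there) concerns an upper confidence bound (UCB) algorithm that changes its set of tasks only between phases. For fixed $C_{\rm l}$ and $C_{\rm u}$, it bounds the regret by $O(MN(1+1/\Delta)\ln T)$, where $\Delta$ is the suboptimality gap, and also by $\tilde O(\sqrt{MNT}+MN)$. The full statement tracks $C_{\rm l}$, $C_{\rm u}$, and the gap, mean processing time and variance of each task.

The analysis has to reconcile two units: regret accrues per round, whereas confidence intervals shrink per completed run. The proof in [6] converts between them in expectation, phase by phase. It combines this conversion with the infinite family of events that Kveton et al. [8] introduced for combinatorial semi-bandits.

### 1.1 Contribution

Our contribution is a simpler proof of the full theorem. It starts from the observation that the sample count of a task, multiplied by its empirical mean processing time, is exactly the time spent on those samples. The conversion between samples and rounds is therefore deterministic.

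The confidence width of a running task can then be bounded by a multiple of $1/\sqrt W$, where $W$ is its current busy time. Since $W$ takes the values $1,2,3,\dots$ as the task runs, the widths can be summed without reference to the phases.

**Summary of contributions.** The two proofs compare as follows.

| Step | Proof in [6] | This paper |
|---|---|---|
| Accounting for rewards | Proposition 2.2 for the benchmark; a per-phase bound and a renewal induction for the algorithm (Lemmas A.3, A.4) | One identity for both |
| Converting samples to rounds | Lemmas 3.1 and A.4, conditional expectations, and telescoping | One deterministic inequality, which also counts the phases |
| Gap-dependent bound | Infinitely many events, defined by two tuned sequences from [8] (Lemmas A.2, 4.4) | Cauchy–Schwarz with weights $\Delta_i$ |
| Gap-free bound | The argument is repeated with a threshold on the gaps | Cauchy–Schwarz with unit weights |

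No lemma of [6] and no semi-bandit regret bound is assumed. The concentration results we cite are Hoeffding's inequality and the empirical Bernstein theorem on which [6] also relies. Appendix A.5 shows how to dispense with the latter.

## 2 Problem Setup

We use the model of [6]. The family $\mathcal A\subseteq\{0,1\}^N$ is closed under taking subsets, and $M=\max_{a\in\mathcal A}\|a\|_1$. Every single task is feasible, as the initialization of the algorithm requires.

The vectors $((r_{ti},c_{ti}))_{i\in[N]}$ are i.i.d. over $t$, with rewards $r_{ti}\in[0,1]$ and integer processing times $1\le C_{\rm l}\le c_{ti}\le C_{\rm u}$. Their coordinates may be dependent. We write
$$\kappa=C_{\rm u}/C_{\rm l},\qquad \rho=C_{\rm u}-C_{\rm l}.$$
Throughout, $T\ge2$, and $O(\cdot)$ hides only absolute constants.

In round $t$ the player starts a set $a_t$ of tasks. A run of task $i$ started in round $t$ occupies rounds $t,\dots,t+c_{ti}-1$, after which $(r_{ti},c_{ti})$ is observed. Define the *running set* $x_t$ and the *busy time* $W_i(t)$ by
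$$x_{ti}=\sum_{\tau\le t}a_{\tau i}\mathbf 1[\tau+c_{\tau i}>t],\qquad W_i(t)=\sum_{\tau\le t}x_{\tau i}.$$
The tasks carried over from earlier rounds form the set $b_t=x_t-a_t$.

A policy is *proper* if it chooses $a_t$ from past observations and keeps $x_t\in\mathcal A$. The regret $R_T$ is the largest value of $\mathbf E[\sum_{t\le T}r_t^\top a_t]$ over proper policies, minus the value attained by the player.

Let $\bar r_i$ and $\bar c_i$ be the means of $r_{ti}$ and $c_{ti}$, and let $q_i=\bar r_i/\bar c_i$. Fix any $a^*\in\arg\max_{a\in\mathcal A}q^\top a$, and set $\Delta_a=q^\top(a^*-a)\in[0,M/C_{\rm l}]$. The regret is controlled by the gaps of the running sets.

**Proposition 2.1.** *Every proper policy satisfies $R_T\le \mathbf E\big[\sum_{t=1}^T\Delta_{x_t}\big]+\kappa M$.*

This proposition and the three lemmas below are proved in Appendix A.

## 3 Algorithm

We recall the algorithm of [6] with its original constants. Let $T_i(t)$ be the number of completed runs of task $i$ recorded by the start of round $t$. These include all its runs started before round $t$, except possibly the last.

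For the recorded runs, let $\hat r_i(t)$ and $\hat c_i(t)$ be the empirical means, and let $V_i^c(t)$ be the empirical variance of the processing time. Define
$$d_i^r(t)=\sqrt{\frac{1.5\ln t}{T_i(t)}},\qquad d_i^c(t)=\sqrt{\frac{3V_i^c(t)\ln t}{T_i(t)}}+\frac{9\rho\ln t}{T_i(t)},$$
$$\hat q_i(t)=\frac{\min\{1,\hat r_i(t)+d_i^r(t)\}}{\max\{C_{\rm l},\hat c_i(t)-d_i^c(t)\}}.\tag{1}$$

**Algorithm 1** (phased-update UCB [6]).

1. Run each task $B=\lceil90\kappa\ln T\rceil$ times, which takes at most $C_{\rm u}NB$ rounds. Let $t_1$ be the next round.
2. For each phase $s=1,2,\dots$:
   - Choose $a_s'\in\arg\max_{a\in\mathcal A}\hat q(t_s)^\top a$. Its support $A_s'$ is nonempty because $\hat q(t_s)>0$.
   - Set $l_s=C_{\rm l}\min_{i\in A_s'}T_i(t_s)+2C_{\rm u}$ and $t_{s+1}=t_s+l_s$.
   - In rounds $t_s\le t<t_{s+1}$, play $a_t=a_s'-b_t$ if $b_t\le a_s'$, and $a_t=0$ otherwise.

The following two lemmas hold on every sample path. The first is the conversion between samples and rounds.

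**Lemma 3.1.** *If round $t$ lies in phase $s$, then $t\le3t_s$ and*
$$W_i(t)\le3\,T_i(t_s)\,\hat c_i(t_s)\qquad(i\in A_s').$$

Call a round $t$ *settled* if it lies in some phase $s\ge1$ and $x_t=a_s'$.

**Lemma 3.2.** *All but $O(\kappa C_{\rm u}N\ln T)$ of the first $T$ rounds are settled.*

## 4 Regret Analysis

Let $\tilde A=\{i\mid a_i^*=0\}$. With the convention $\min\emptyset=\infty$, put
$$\Delta_i=\min\{\Delta_a\mid a\in\mathcal A,\ a_i=1,\ \Delta_a>0\},\qquad\Delta_{\min}=\min_{i\in\tilde A}\Delta_i.$$
Let $\sigma_i^2$ be the variance of $c_{ti}$, and define
$$v_i=\sigma_i^2+\frac{\rho^2}{\kappa},\qquad\tilde C_i=\frac1{\bar c_i}\Big(1+\frac{v_i}{\bar c_i^2}\Big).$$
This $\tilde C_i$ agrees with that of [6, Eq. (19)] up to absolute constant factors. Since $\sigma_i^2\le\mathbf E[(c_{ti}-C_{\rm l})^2]\le\rho(\bar c_i-C_{\rm l})$ and $\rho^2/\kappa\le\rho C_{\rm l}$, we have
$$v_i\le\rho\bar c_i\le\kappa\bar c_i^2,\qquad\tilde C_i\le\frac1{\bar c_i}\Big(1+\frac{\rho}{\bar c_i}\Big)\le\frac{C_{\rm u}}{\bar c_iC_{\rm l}}\le\frac{C_{\rm u}}{C_{\rm l}^2}.\tag{2}$$

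**Theorem 4.1** (Ito et al. [6]). *For every distribution of rewards and processing times, Algorithm 1 satisfies*
$$R_T=O\Bigg(M\sum_{i\in\tilde A}\frac{\tilde C_i\ln T}{\Delta_i}+\frac{C_{\rm u}^2}{C_{\rm l}^2}NM\ln T\Bigg)\le O\bigg(\Big(\frac1{\Delta_{\min}}+C_{\rm u}\Big)\frac{C_{\rm u}NM\ln T}{C_{\rm l}^2}\bigg)\tag{3}$$
*and*
$$R_T=O\bigg(\frac1{C_{\rm l}}\sqrt{C_{\rm u}NMT\ln T}+\frac{C_{\rm u}^2}{C_{\rm l}^2}NM\ln T\bigg).\tag{4}$$

The remaining ingredient bounds the confidence widths in terms of busy time.

**Lemma 4.2.** *For each $t\le T$ there is an event $\mathcal E_t$, of probability $1-O(N/t)$, on which the following holds. If round $t$ lies in phase $s$, then $\hat q_i(t_s)\ge q_i$ for all $i\in[N]$, and*
$$\hat q_i(t_s)-q_i\le60\sqrt{\frac{\tilde C_i\ln T}{W_i(t)}}\qquad(i\in A_s').$$

We now prove the theorem. Let $\mathcal T$ be the set of settled rounds $t\le T$ for which $\mathcal E_t$ holds and $\Delta_{x_t}>0$. Put
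$$G=\sum_{t\in\mathcal T}\Delta_{x_t},\qquad m_i=\sum_{t\in\mathcal T}x_{ti}.$$
The expected number of rounds in which $\mathcal E_t$ fails is $O(N\ln T)$, and every gap is at most $M/C_{\rm l}$. Proposition 2.1 and Lemma 3.2 therefore give
$$R_T\le\mathbf E[G]+O(\kappa^2NM\ln T).\tag{5}$$

We bound $G$ on every sample path. If $t\in\mathcal T$ lies in phase $s$, then $x_t$ maximizes $\hat q(t_s)^\top a$ and $\hat q(t_s)\ge q$. Hence
$$\Delta_{x_t}\le(\hat q(t_s)-q)^\top(x_t-a^*)\le\sum_{i\in\tilde A:\,x_{ti}=1}60\sqrt{\frac{\tilde C_i\ln T}{W_i(t)}}.$$
For fixed $i$, the values of $W_i(t)$ in rounds with $x_{ti}=1$ are distinct positive integers. Summing over $t\in\mathcal T$ and using $\sum_{k\le m}k^{-1/2}\le2\sqrt m$, we obtain
$$G\le120\sum_{i\in\tilde A}\sqrt{\tilde C_i\,m_i\ln T}.\tag{6}$$

### 4.1 Gap-Dependent Regret Bound

Tasks with $\Delta_i=\infty$ have $m_i=0$, and we omit them from the sums. In a round $t\in\mathcal T$, at most $M$ tasks are running, and each has $\Delta_i\le\Delta_{x_t}$. Thus $\sum_i\Delta_im_i\le MG$. Applying Cauchy–Schwarz to (6) gives
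$$G^2\le120^2\Bigg(\sum_{i\in\tilde A}\frac{\tilde C_i\ln T}{\Delta_i}\Bigg)\Bigg(\sum_{i\in\tilde A}\Delta_im_i\Bigg)\le120^2\,MG\sum_{i\in\tilde A}\frac{\tilde C_i\ln T}{\Delta_i}.$$
Hence $G\le120^2M\sum_{i\in\tilde A}\tilde C_i\ln T/\Delta_i$. With (5) and (2), this proves (3).

### 4.2 Gap-Free Regret Bound

We also have $\sum_im_i\le MT$. Applying Cauchy–Schwarz to (6) with unit weights, and then using (2), gives
$$G\le120\sqrt{MT\ln T\sum_{i\in\tilde A}\tilde C_i}\le\frac{120}{C_{\rm l}}\sqrt{C_{\rm u}NMT\ln T}.$$
With (5), this proves (4), and hence Theorem 4.1. ∎

## 5 Related Work

The closest work is that of Ito et al. [6], to whom the model, the algorithm and the theorem are due. Two of their calculations reappear here. The Wald-type identity behind Proposition 2.1 is the one they use for the benchmark, extending Ding et al. [3]; we apply it to the algorithm as well. The estimate of the ratio (1) in Appendix A.4 follows their Lemma 4.3. Wei, Srivastava and Gupta [11] extend the model to heterogeneous agents, retaining the phase lemmas and the per-phase regret decomposition of [6].

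For *combinatorial semi-bandits*, the reduction to confidence widths of items outside $a^*$ appears in Kveton et al. [8]. Wang and Chen [9] replace the infinite family of events in [8] by *reverse amortization*, which shifts the errors of sufficiently sampled arms onto the others. That device could shorten the combinatorial step of [6]. It would still need sampling thresholds, and it does not address the first two rows of the table in Section 1.1.

Bounding a quantity by a multiple of its own square root, as in Section 4.1, is the *self-bounding* technique of Gaillard et al. [4] and Wei and Luo [10]. Zimmert, Luo and Wei [12] use it for follow-the-regularized-leader in semi-bandits. We apply it pathwise to an optimistic algorithm.

Summing inverse square roots of counts, and comparing outdated widths with current ones, are familiar from analyses of *lazy updates* [1, 7]. Lemma 3.1 makes these arguments available under random processing times.

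## 6 Conclusion and limitation

Expressing confidence widths in busy time reduces both regret bounds of [6] to the single inequality (6). We have not optimized the absolute constants, and the algorithm still needs to know $C_{\rm l}$, $C_{\rm u}$ and $T$. The lower bound in [6, Theorem 4.5] is a separate result and is not treated here.

## References

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *NeurIPS*, 2011.

[2] J.-Y. Audibert, R. Munos, and C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 410(19):1876–1902, 2009. Conference version: Tuning bandit algorithms in stochastic environments, *ALT*, 2007.

[3] W. Ding, T. Qin, X.-D. Zhang, and T.-Y. Liu. Multi-armed bandit with budget constraint and variable costs. In *AAAI*, 2013.

[4] P. Gaillard, G. Stoltz, and T. van Erven. A second-order bound with excess losses. In *COLT*, 2014.

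[5] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

[6] S. Ito, D. Hatano, H. Sumita, K. Takemura, T. Fukunaga, N. Kakimura, and K. Kawarabayashi. Bandit task assignment with unknown processing time. In *NeurIPS*, 2023.

[7] T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *Journal of Machine Learning Research*, 11:1563–1600, 2010.

[8] B. Kveton, Z. Wen, A. Ashkan, and C. Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. In *AISTATS*, 2015.

[9] Q. Wang and W. Chen. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. In *NeurIPS*, 2017.

[10] C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. In *COLT*, 2018.

[11] Q. Wei, V. Srivastava, and V. Gupta. Heterogeneous multi-agent task-assignment with uncertain execution times and preferences. arXiv:2510.16221, 2025.

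[12] J. Zimmert, H. Luo, and C.-Y. Wei. Beating stochastic and adversarial semi-bandits optimally and simultaneously. In *ICML*, 2019.

[13] I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society, Series B*, 86(1):1–27, 2024.

## A Omitted Proofs

We use two standard concentration inequalities.

**Lemma A.1.** *Let $X_1,X_2,\dots$ be i.i.d. with mean $\mu$ and values in an interval of length $b>0$. Put $\hat\mu_n=\frac1n\sum_{j\le n}X_j$ and $V_n=\frac1n\sum_{j\le n}(X_j-\hat\mu_n)^2$, and let $y>0$.*

*(i) (Hoeffding [5].) For each $n$, we have $|\hat\mu_n-\mu|\le b\sqrt{y/(2n)}$ with probability at least $1-2e^{-y}$.*

*(ii) (Audibert et al. [2, Theorem 1].) For each integer $t\ge3$ and each $\alpha\in(1,3]$, with probability at least $1-3\frac{\ln t}{\ln\alpha}e^{-y/\alpha}$,*
$$|\hat\mu_n-\mu|\le\sqrt{\frac{2V_ny}{n}}+\frac{3by}{n}\qquad\text{for all }n\le t.$$

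### A.1 Proof of Proposition 2.1

Under any proper policy, $a_t$ is independent of $(r_t,c_t)$. Hence $\mathbf E[r_{ti}a_{ti}]=q_i\,\mathbf E[c_{ti}a_{ti}]$.

The difference $\sum_{t\le T}c_{ti}a_{ti}-W_i(T)$ is the part of the last run of task $i$ that extends beyond round $T$, so it lies in $[0,C_{\rm u}x_{Ti}]$. Multiply by $q_i$, sum over $i$, and take expectations. Since $C_{\rm u}q^\top x_T\le\kappa M$,
$$0\le\mathbf E\Big[\sum_{t\le T}r_t^\top a_t\Big]-\mathbf E\Big[\sum_{t\le T}q^\top x_t\Big]\le\kappa M.$$
Thus every proper policy earns at most $Tq^\top a^*+\kappa M$ in expectation, while the player earns at least $\mathbf E[\sum_{t\le T}q^\top x_t]$. Subtracting proves the claim. □

### A.2 Proof of Lemma 3.1

Fix $i\in A_s'$. The total length of its recorded runs is $P=T_i(t_s)\hat c_i(t_s)$, so
$$3C_{\rm u}\le C_{\rm l}B\le C_{\rm l}T_i(t_s)\le P\le t_s.$$
It follows that $l_s+C_{\rm u}\le P+3C_{\rm u}\le2P$. At most one run of task $i$ started before $t_s$ is unrecorded. Therefore $W_i(t)\le P+C_{\rm u}+l_s\le3P$. Also, $t\le t_s+l_s\le3t_s$. □

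### A.3 Proof of Lemma 3.2

After the first $C_{\rm u}$ rounds of a phase, all runs started before the phase have ended, so its remaining rounds are settled. The initialization takes $O(\kappa C_{\rm u}N\ln T)$ rounds. It therefore suffices to show that $O(\kappa N\ln T)$ phases end by round $T$.

In such a phase $s$, let $i\in A_s'$ have the smallest count $n=T_i(t_s)$. This task runs in at least $l_s-C_{\rm u}\ge C_{\rm l}n$ rounds of the phase. In each of them, $W_i(t)\le3C_{\rm u}n$ by Lemma 3.1. The phase thus contributes at least $1/(3\kappa)$ to
$$\sum_{j=1}^N\ \sum_{t\le T:\,x_{tj}=1}\frac1{W_j(t)}\le N\sum_{k=1}^T\frac1k\le N(1+\ln T).$$
Hence there are at most $3\kappa N(1+\ln T)$ such phases. □

### A.4 Proof of Lemma 4.2

Rounds $t\le B$ belong to the initialization, and for them we take $\mathcal E_t$ to be the sure event. Let $B<t\le T$ and $h=\ln(t/3)\ge1$.

**The event.** List the outcomes $(r_{\tau i},c_{\tau i})$ of the rounds $\tau\le T$ in which task $i$ is started, followed by those of all rounds $\tau>T$. Whether a round is listed is decided before its outcome is drawn, so the list is i.i.d. Let $\hat r_{i,n}$, $\hat c_{i,n}$ and $V_{i,n}$ be the statistics of its first $n$ entries.

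Define $\mathcal E_t$ as the event that, for all $i\in[N]$ and $B\le n\le t$,
$$|\hat r_{i,n}-\bar r_i|\le\sqrt{\frac{1.5h}{n}},\qquad|\hat c_{i,n}-\bar c_i|\le\sqrt{\frac{3V_{i,n}h}{n}}+\frac{9\rho h}{n},\qquad V_{i,n}\le2v_i.\tag{7}$$

Fix $i$. By Lemma A.1(i) and a union bound over $n$, the first condition fails with probability at most $2te^{-3h}=54/t^2$. The other two conditions are trivial if $\rho=0$, so suppose $\rho>0$. By Lemma A.1(ii) with $y=1.5h$ and $\alpha=5/4$, the second fails with probability $O(t^{-6/5}\ln t)=O(1/t)$.

For the third, $nV_{i,n}/\rho^2$ is at most a sum of $n$ independent copies of $Z=(c_{1i}-\bar c_i)^2/\rho^2\in[0,1]$. We have $\mathbf E[e^Z]\le1+2\mathbf E[Z]\le e^{2\sigma_i^2/\rho^2}$, so Markov's inequality gives
$$\Pr[V_{i,n}>2v_i]\le e^{2n(\sigma_i^2-v_i)/\rho^2}=e^{-2n/\kappa}\le T^{-180}.$$
Summing this over $n\le t$, and all three bounds over $i$, shows that $\mathcal E_t$ fails with probability $O(N/t)$.

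**The width.** Suppose that $\mathcal E_t$ holds and $t$ lies in phase $s$. Fix $i$, and evaluate all the algorithm's statistics at $t_s$. Put $n=T_i(t_s)\in[B,t]$ and $\epsilon=\sqrt{(\ln T)/n}\le(90\kappa)^{-1/2}$.

Lemma 3.1 gives $h\le\ln t_s\le\ln T$. Hence (7) implies $|\hat r_i-\bar r_i|\le d_i^r$ and $|\hat c_i-\bar c_i|\le d_i^c$. Using $9\rho\epsilon\le\rho/\sqrt\kappa\le\sqrt{v_i}$ and (2), we also get
$$d_i^r\le\sqrt{1.5}\,\epsilon,\qquad d_i^c\le\sqrt{6v_i}\,\epsilon+9\rho\epsilon^2\le3.5\sqrt{v_i}\,\epsilon\le\tfrac38\bar c_i.$$
The numerator $r^+$ and denominator $c^-$ of (1) therefore satisfy
$$\bar r_i\le r^+\le\min\{1,\bar r_i+2d_i^r\},\qquad\tfrac14\bar c_i\le\bar c_i-2d_i^c\le c^-\le\bar c_i.$$
It follows that $\hat q_i\ge q_i$ and
$$\hat q_i-q_i=\frac{r^+-\bar r_i}{\bar c_i}+\frac{r^+(\bar c_i-c^-)}{\bar c_i\,c^-}\le\frac{2d_i^r}{\bar c_i}+\frac{8d_i^c}{\bar c_i^2}\le\frac{\epsilon}{\bar c_i}\Big(\sqrt6+\frac{28\sqrt{v_i}}{\bar c_i}\Big)\le\sqrt{\frac{790\,\tilde C_i\ln T}{n\bar c_i}},$$
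where the last step is Cauchy–Schwarz.

For $i\in A_s'$, Lemma 3.1 gives $W_i(t)\le3n\hat c_i\le\frac{33}8n\bar c_i$. The claim follows because $790\cdot\frac{33}8<60^2$. □

**Remark A.2.** Lemma A.1 of [6] quotes the empirical Bernstein inequality without the factor $2$ under the square root. With that factor restored, the inequality gives failure probability $3t^{-3/2}$ for the radius $d_i^c(t)$ at a single sample size. A union bound over sample sizes then does not yield the $4/t^2$ stated in [6, Eq. (4)]. This is why we use the form that is uniform in $n$. It supplies the $O(1/t)$ that our proof needs, with no change to the algorithm.

### A.5 An Alternative to Lemma A.1(ii)

The proof of Theorem 4.1 is already complete. This optional section verifies the second condition in (7) directly, using the standard betting martingale (see, e.g., [13]).

Center the processing times of a task and divide by $\rho$, obtaining i.i.d. variables $Y_j\in[-1,1]$ of mean zero. Let $\hat\mu_n$ and $V_n$ be their empirical mean and variance. Put $y=1.04h$, and let $\Lambda$ be the set of powers of two in $[1/t,1/8]$.

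By Ville's inequality, a nonnegative martingale with mean one ever exceeds $e^y$ with probability at most $e^{-y}$. So all the products $\prod_{j\le n}(1+\lambda Y_j)$ with $|\lambda|\in\Lambda$ stay at most $e^y$, except with probability $2|\Lambda|e^{-y}=O(1/t)$.

On this event, take logarithms and use $\ln(1+z)\ge z-0.55z^2$ for $|z|\le1/8$. Since $\frac1n\sum_{j\le n}Y_j^2\le V_n+|\hat\mu_n|$, we get
$$0.93\,|\hat\mu_n|\le0.55\,\lambda V_n+\frac{y}{\lambda n}\qquad(\lambda\in\Lambda).$$
For $n\le t$, let $\lambda^*=\sqrt{y/(0.55\,nV_n)}\in[t^{-1/2},\infty]$. If $\lambda^*\le1/8$, choose $\lambda\in\Lambda$ within a factor $\sqrt2$ of $\lambda^*$. Otherwise choose $\lambda=1/8$. In both cases the right-hand side is at most $\sqrt{2.475\,yV_n/n}+8y/n$. Dividing by $0.93$ gives $|\hat\mu_n|\le\sqrt{3V_nh/n}+9h/n$, as required. □
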